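# On the Optimal Complexity of Incremental Expectation Maximization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental EM methods fit a latent variable model to $n$ observations without a full pass over the data at every iteration. For curved exponential families with bounded sufficient statistics, Karimi et al. (2019) showed that variance reduced EM reaches an $\epsilon$-stationary point in $O(n^{2/3}/\epsilon)$ iterations. SPIDER-EM (Fort et al., 2020) lowered the number of per-sample conditional expectations to $O(n+\sqrt n/\epsilon)$, which is the optimal order for general smooth finite sums. We show that for EM the dependence on $n$ can be removed. Under a subset of the assumptions of Karimi et al., a new method needs $O(1/\epsilon)$ M-steps and, on average, $O(\min\{1/\epsilon,(n/\epsilon)^{2/3}\})$ conditional expectations. The constants do not depend on the dimension, but they are exponential in a curvature parameter. The bound is optimal when $n\ge1/\epsilon$. In fixed dimension, the method is optimal up to logarithmic factors for all $n$.

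## 1 Introduction

We consider penalized maximum likelihood estimation from observations $y_1,\dots,y_n$:
$$
\min_{\theta\in\Theta}\ \overline{\mathcal L}(\theta):=R(\theta)-\frac1n\sum_{i=1}^n\log\int_{\mathsf Z}f(z,y_i;\theta)\,\mu(dz).\tag{1}
$$
Here $z$ is a latent variable, $R$ is a penalty, and the integrals are positive and finite. The objective is in general non-convex. The complete data likelihood is taken from a curved exponential family,
$$
f(z,y_i;\theta)=h(z,y_i)\exp\big(\langle S(z,y_i),\phi(\theta)\rangle-\psi(\theta)\big),\qquad S(z,y_i)\in\mathbb R^q .
$$
The EM method (Dempster et al., 1977) is built from a *conditional expectation* and an *M-step*:
$$
\bar s_i(\theta):=\int_{\mathsf Z}S(z,y_i)\,p(z|y_i;\theta)\,\mu(dz),\qquad
\bar\theta(s):=\arg\min_{\theta\in\Theta}\{R(\theta)+\psi(\theta)-\langle s,\phi(\theta)\rangle\},
$$
where $p(\cdot|y_i;\theta)$ is the conditional density of the latent variable. We write
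$$
F_i:=\bar s_i\circ\bar\theta,\qquad F:=\frac1n\sum_{i=1}^nF_i,\qquad \eta:=\phi\circ\bar\theta,\qquad V:=\overline{\mathcal L}\circ\bar\theta .
$$
Batch EM iterates $s\mapsto F(s)$, at a cost of $n$ conditional expectations per iteration. As in Fort et al. (2020), a random point $\hat s$ is called *$\epsilon$-stationary* if $\mathbb E\|F(\hat s)-\hat s\|^2\le\epsilon$. In the setting of Karimi et al. (2019), this is equivalent up to constants to $\mathbb E\|\nabla V(\hat s)\|^2\le\epsilon$.

This paper asks how many conditional expectations are needed to find such a point. It makes three contributions.

- We establish two dimension-free properties of EM with bounded statistics. Locally, each $F_i$ is a linear function, of bounded Hilbert–Schmidt norm, of a known feature vector. Globally, an approximate EM trajectory stays in a bounded number of small sets, apart from a few iterates.
- We use them to design a *multilevel interpolated EM* (miEM) method. It needs $O(1/\epsilon)$ M-steps and $O(\min\{1/\epsilon,(n/\epsilon)^{2/3},n\log^q(1/\epsilon)\})$ conditional expectations. In particular, it attains the rate in Theorem 2 of Karimi et al. (2019) without the factor $n^{2/3}$.
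- We show that $\Omega(\min\{n,1/\epsilon\})$ conditional expectations are necessary. The complexity is therefore $\Theta(1/\epsilon)$ when $n\ge1/\epsilon$.

**Prior Work.** Incremental EM (iEM) is due to Neal and Hinton (1998), online EM to Cappé and Moulines (2009), and the variance reduced sEM-VR to Chen et al. (2018). Karimi et al. (2019) proved the global rate $O(n/\epsilon)$ for iEM, and $O(n^{2/3}/\epsilon)$ for sEM-VR and their own fiEM. Fort et al. (2021) refined the analysis of fiEM. The best bound we know of in the literature is $O(n+\sqrt n/\epsilon)$, attained by SPIDER-EM (Fort et al., 2020).

The order $n+\sqrt n/\epsilon$ cannot be improved for general smooth finite sums (Fang et al., 2018), even if every summand is smooth (Peng et al., 2026). Other rates are available when higher derivatives can be queried (Agarwal et al., 2017; Wu et al., 2026), but these two are still at least $\epsilon^{-3/2}$ at $n=1/\epsilon$. The general lower bounds do not apply here, because the summands in (1) involve log-partition functions of bounded statistics.

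Several of our tools are borrowed. Combining nested samples with interpolation is the multilevel Monte Carlo method of Heinrich (2001), who approximated parameter-dependent integrals on grids in fixed dimension. The kernel we use appears in Shalev-Shwartz et al. (2011). Choosing nodes by their distance to the span of earlier nodes follows Engel et al. (2004), and the randomized rule is close to those of Cohen et al. (2016) and Chen et al. (2022). The potential in Lemma 4 is familiar from projected secant methods (Gay and Schnabel, 1978). Lemma 2 combines the Gaussian width of a set of gradients (Eldan, 2018), an entropy argument as in Russo and Zou (2016), and the iterated coverings used to construct exponential attractors (Eden et al., 1994). Jadbabaie et al. (2020) and Nobile et al. (2025) also fit surrogates to gradients, but they exploit smoothness in the data, which we do not assume.

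## 2 Multilevel Interpolation for EM Methods

The miEM method runs batch EM with $F$ replaced by an interpolant of earlier evaluations. It uses a compact convex set $\mathsf S$ containing the sufficient statistics, a bound $C$ on its diameter, and a Lipschitz constant $\upsilon_{\max}$ of $\eta$; see Section 3. Given a number of iterations $T$ and a parameter $b\ge1$, set
$$
\kappa:=\max\{1,\upsilon_{\max}C^2\},\quad r:=\frac{C}{8\kappa},\quad L:=\lceil\log_2\min\{n,bT\}\rceil,\quad \lambda_\ell:=b\,2^{-\ell}(L-\ell+2)^4 .
$$

**Cells and levels.** The *cell* with centre $c\in\mathsf S$ is $\{s\in\mathsf S:\|s-c\|\le r\}$. When a cell is opened, we draw fresh independent uniform indices $I_1,\dots,I_{2^L}$ in $\{1,\dots,n\}$. For $0\le\ell\le L$ define
$$
F_{c,-1}:\equiv c,\qquad F_{c,\ell}:=2^{-\ell}\sum_{a=1}^{2^\ell}F_{I_a},\qquad D_{c,\ell}:=F_{c,\ell}-F_{c,\ell-1}.
$$
There is one exception: if $n\le bT$, we take $F_{c,L}:=F$. In either case, one evaluation of $D_{c,\ell}$ costs at most $2^{\ell+1}$ conditional expectations.

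**Interpolation.** On the cell with centre $c$ we use the kernel
$$
\mathsf k_c(s,s'):=\big(1-16C^2\langle\eta(s)-\eta(c),\,\eta(s')-\eta(c)\rangle\big)^{-1}.
$$
Each pair $(c,\ell)$ keeps a list of *nodes* $u_1,\dots,u_m$ at which $D_{c,\ell}$ has been evaluated. Put $\mathbf G=(\mathsf k_c(u_a,u_{a'}))_{a,a'}$ and $\mathbf k(s)=(\mathsf k_c(u_a,s))_a$. The interpolant and its *power function* $\pi_{c,\ell}\ge0$ are given by
$$
\widehat D_{c,\ell}(s):=[D_{c,\ell}(u_1)\cdots D_{c,\ell}(u_m)]\,\mathbf G^{-1}\mathbf k(s),\qquad
\pi_{c,\ell}(s)^2:=\mathsf k_c(s,s)-\mathbf k(s)^\top\mathbf G^{-1}\mathbf k(s).\tag{2}
$$
The list is initially empty, and the terms involving $\mathbf G$ are then zero.

> **Algorithm 1 (miEM).** Input: any $\hat s^{(0)}\in\mathsf S$, and $T$, $b$. For $k=0,\dots,T-1$:
>
> 1. **M-step.** Compute $\hat\theta^{(k)}=\bar\theta(\hat s^{(k)})$.
> 2. Keep the active cell if it contains $\hat s^{(k)}$. Otherwise, activate the oldest cell whose centre is within $r/2$ of $\hat s^{(k)}$. If there is none, open and activate a cell with centre $\hat s^{(k)}$. Let $c$ be the active centre.
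> 3. Independently for $\ell=0,\dots,L$, with probability $\min\{1,\lambda_\ell\,\pi_{c,\ell}(\hat s^{(k)})^2\}$, evaluate $D_{c,\ell}(\hat s^{(k)})$ and add $\hat s^{(k)}$ to the list of $(c,\ell)$.
> 4. **Stochastic E-step.** Let $\hat s^{(k+1)}$ be the Euclidean projection onto $\mathsf S$ of $c+\sum_{\ell=0}^L\widehat D_{c,\ell}(\hat s^{(k)})$.
>
> Return $(\hat s^{(K)},\hat\theta^{(K)})$, where $K$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.

A node is added only where the power function is positive, so $\mathbf G$ stays invertible. The differences $D_{c,\ell}$ that involve many observations are expensive, but they are also small, and they are evaluated rarely.

### 2.1 Example: Gaussian Mixture Model

Take $M$ unit-variance components with weights $\omega_m>0$ and means $\mu_m$, and data in $[-Y,Y]$. Use the penalty $R(\theta)=\sum_{m=1}^M(\delta\mu_m^2/2-\alpha\log\omega_m)$ with $\alpha,\delta>0$. The statistic is $S(z,y)=\big((\mathbb 1_{z=m})_{m<M},(y\mathbb 1_{z=m})_{m\le M}\big)$.

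Let $\mathsf S$ be the product of the reduced probability simplex and $[-Y,Y]^M$. For $s=(w,v)\in\mathsf S$ and $w_M:=1-\sum_{m<M}w_m$, the M-step gives
$$
\omega_m=\frac{w_m+\alpha}{1+M\alpha},\qquad \mu_m=\frac{v_m}{w_m+\delta}.
$$
The Jacobian of $\eta$ is symmetric. With $\dot w_M:=-\sum_{m<M}\dot w_m$, its quadratic form is
$$
(\dot w,\dot v)\mapsto\sum_{m=1}^M\Big(\frac{\dot w_m^2}{w_m+\alpha}+\frac{(\dot v_m-\mu_m\dot w_m)^2}{w_m+\delta}\Big).
$$
This form is positive definite and continuous on the compact set $\mathsf S$. The assumptions below therefore hold with constants that depend only on $M,Y,\alpha,\delta$.

## 3 Global Convergence of the miEM Method

We make two assumptions. All proofs are in the appendix.

**H1.** The set $\mathsf S\subset\mathbb R^q$ is compact and convex, has diameter at most $C>0$, and contains $S(z,y_i)$ for all $z$ and $i$.

**H2.** The minimizer $\bar\theta(s)$ exists and is unique for every $s\in\mathsf S$. There are $0<\upsilon_{\min}\le\upsilon_{\max}$ such that, for all $s,s'\in\mathsf S$,
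$$
\langle\eta(s)-\eta(s'),s-s'\rangle\ge\upsilon_{\min}\|s-s'\|^2,\qquad\|\eta(s)-\eta(s')\|\le\upsilon_{\max}\|s-s'\|.
$$

We write $\chi:=\upsilon_{\max}/\upsilon_{\min}$.

Both assumptions follow from H1, H4 and H5 of Karimi et al. (2019). Indeed, take for $\mathsf S$ the closed convex hull of the statistics, which lies in their compact set. Their matrix $\mathrm B(s)$ is the Jacobian of $\eta$ and has spectrum in $[\upsilon_{\min},\upsilon_{\max}]$, so integrating along segments gives H2. In that setting $\nabla V(s)=\mathrm B(s)(s-F(s))$, and our bounds on $\|F(s)-s\|^2$ hold for $\|\nabla V(s)\|^2$ after multiplication by $\upsilon_{\max}^2$. Their Lipschitz conditions on $\mathrm B$ and on the conditional density are not needed.

### 3.1 EM with an Inexact E-step

For any sequence $\hat s^{(0)},\dots,\hat s^{(T)}$ in $\mathsf S$, define the errors, their normalized total, and the normalized path length:
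$$
e_k:=\hat s^{(k+1)}-F(\hat s^{(k)}),\qquad
\mathcal E:=\frac1{C^2}\sum_{k<T}\|e_k\|^2,\qquad
\Lambda:=\frac1r\sum_{k<T}\|\hat s^{(k+1)}-\hat s^{(k)}\|.
$$
The first lemma is a perturbed form of the usual descent property of EM (see, e.g., Kunstner et al., 2021). It gives the rate $1/T$ whenever $\mathcal E$ stays bounded.

**Lemma 1.** *Assume H1, H2. For any sequence in $\mathsf S$,*
$$
\sum_{k<T}\|F(\hat s^{(k)})-\hat s^{(k)}\|^2\le10\chi^2C^2(1+\mathcal E),\qquad\Lambda\le16\kappa\chi\sqrt{T(1+\mathcal E)}.
$$

Covering all of $\mathsf S$ may take a number of cells that is exponential in $q$. The next lemma shows that approximate EM trajectories can be covered far more cheaply.

**Lemma 2.** *Assume H1, H2. There is an integer $\nu$ with $2\le\nu\le a_0\kappa^2$, where $a_0$ is an absolute constant, for which the following holds. For each integer $j\ge0$ there is a family $\mathcal U_j$ of at most $2^{\nu j}$ subsets of $\mathsf S$, each of diameter at most $2^{-j}C$, such that every sequence in $\mathsf S$ satisfies*
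$$
\#\Big\{k<T:\ \hat s^{(k)}\notin\textstyle\bigcup\mathcal U_j\Big\}\le j+22\cdot4^j\mathcal E .
$$

### 3.2 The E-step as a Linear Map

On a cell, the conditional expectations are linear in the feature vector of $\mathsf k_c$. We denote the Hilbert–Schmidt norm by $\|\cdot\|_{\rm HS}$.

**Lemma 3.** *Assume H1, H2, and let $c\in\mathsf S$. There are a map $\Phi_c$ from the cell with centre $c$ to a Hilbert space $\mathbb H$, and linear maps $W_{c,i}:\mathbb H\to\mathbb R^q$, such that for all $s,s'$ in the cell,*
$$
\langle\Phi_c(s),\Phi_c(s')\rangle=\mathsf k_c(s,s'),\qquad\|\Phi_c(s)\|^2\le\tfrac43,\qquad\|\Phi_c(s)-\Phi_c(s')\|\le\|s-s'\|/r,
$$
$$
F_i(s)=c+W_{c,i}\Phi_c(s),\qquad\|W_{c,i}\|_{\rm HS}\le2C .
$$

A linear map of bounded Hilbert–Schmidt norm cannot be large in many orthogonal directions. As a result, a cell contributes a bounded expected error, however long the method stays in it. Let $J$ be the number of cells opened by Algorithm 1.

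**Lemma 4.** *Assume H1, H2. The iterates of Algorithm 1 satisfy $\mathbb E[\mathcal E]\le27\,\mathbb E[J]/b$.*

It remains to count cells and nodes. Let $j_0:=\lceil\log_2(16\kappa)\rceil$. For an integer $t\ge0$, let $Q_\ell(t)$ be the number of level-$\ell$ nodes, over all cells, at which the power function exceeded $2^{-t}$ just before the node was added.

**Lemma 5.** *Assume H1, H2. Almost surely,*
$$
J\le2^{\nu j_0}+j_0+22\cdot4^{j_0}\mathcal E,\qquad J\le1+2\Lambda,\tag{3}
$$
*and for all $\ell$ and $t$:*

- *(a) $Q_\ell(t)\le J\,2^{\nu(j_0+t)}+j_0+t+22\cdot4^{j_0+t}\mathcal E$;*
- *(b) $Q_\ell(t)\le1+3\cdot2^t\Lambda$;*
- *(c) $Q_\ell(t)\le2J(2t+2)^q$.*

Lemma 4 bounds the error by the number of cells, and (3) bounds the number of cells by the error. For $b$ large enough, the two inequalities together bound both quantities. This gives the main result.

**Theorem 1.** *Assume H1, H2. Let $N$ be the total number of conditional expectations computed by Algorithm 1. There is an absolute constant $a_1$ such that the following holds, with $\Gamma_\kappa:=(2\kappa)^{a_1\kappa^2}$.*

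*(i) Set $b=2^{21}\kappa^2$. For all $n,q,T\ge1$,*
$$
\mathbb E\|F(\hat s^{(K)})-\hat s^{(K)}\|^2\le\frac{\Gamma_\kappa\chi^2C^2}{T},\qquad
\mathbb E[N]\le\Gamma_\kappa\min\big\{T,\ \chi(nT)^{2/3},\ n(4+\log_2T)^q\big\}.
$$

*(ii) Set $b=2^{11}\kappa\chi\sqrt T$. For all $T\ge n$,*
$$
\mathbb E\|F(\hat s^{(K)})-\hat s^{(K)}\|^2\le\frac{20\chi^2C^2}{T},\qquad
\mathbb E[N]\le a_1\kappa\chi\,n^{2/3}T^{5/6}.
$$

In part (i), one run satisfies all three bounds on $\mathbb E[N]$. The constant $\Gamma_\kappa$ enters only the analysis and is not an input of the method.

### 3.3 A Lower Bound

Finding a stationary point is at least as hard as estimating a mean. The standard Bayesian argument for the latter problem gives the following.

**Theorem 2.** *Let $n\ge1$ and $0<\epsilon\le1/256$. There is a family of problems satisfying H1, H2 with $q=C=\upsilon_{\min}=\upsilon_{\max}=1$ and having the following property. Suppose a randomized method accesses the data only through conditional expectations and returns an $\epsilon$-stationary point on every problem of the family. Then, on some problem, it computes at least $\min\{n/8,\,1/(256\epsilon)\}$ conditional expectations on average.*

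**Comparing miEM with earlier methods.** Taking $T=\lceil\Gamma_\kappa\chi^2C^2/\epsilon\rceil$ in Theorem 1(i) gives the last row below. The entries are orders in $n$ and $\epsilon$, with the constants in the assumptions held fixed.

| Method | M-steps | Conditional expectations | Same, at $\epsilon=1/n$ |
|---|---|---|---|
| iEM | $n/\epsilon$ | $n/\epsilon$ | $n^2$ |
| sEM-VR, fiEM | $n^{2/3}/\epsilon$ | $n+n^{2/3}/\epsilon$ | $n^{5/3}$ |
| SPIDER-EM | $1/\epsilon$ | $n+\sqrt n/\epsilon$ | $n^{3/2}$ |
| miEM | $1/\epsilon$ | $\min\{1/\epsilon,(n/\epsilon)^{2/3}\}$ | $n$ |

The accuracy $\epsilon=1/n$ is the scale of the statistical error, and miEM reaches it in a bounded number of epochs. By Theorem 2, miEM has the optimal order when $n\ge1/\epsilon$. For fixed $q$, it is within a factor $O(\log^q(1/\epsilon))$ of optimal for every $n$.

The comparison has three limits.

1. The constant $\Gamma_\kappa$ is very large. Part (ii) has polynomial constants, and for $\epsilon\le1/n$ it gives the weaker bound $O(n^{2/3}\epsilon^{-5/6})$. This is the SPIDER-EM order multiplied by $(n\epsilon)^{1/6}\le1$.
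2. Like Fort et al. (2020), we count conditional expectations and M-steps. In addition, miEM stores its nodes, projects onto $\mathsf S$, and spends $O(m^2+mq)$ arithmetic operations to evaluate (2) for a list of $m$ nodes. We make no claim about running time.
3. We use bounded statistics. Karimi et al. (2019) assume this too, but the analysis of SPIDER-EM does not.

## 4 Conclusion

With bounded sufficient statistics, an $\epsilon$-stationary point of the penalized likelihood can be found with $O(1/\epsilon)$ conditional expectations and M-steps, whatever the sample size and the dimension. For large samples, this is the order needed to estimate a single E-step to the same accuracy. Two questions remain open: whether $\Gamma_\kappa$ can be made polynomial in $\kappa$, and what the exact dimension-free complexity is when $n\ll1/\epsilon$.

## A Proof of Lemma 1

For $x\in\mathbb R^q$ let
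$$
A_i(x):=\log\int h(z,y_i)e^{\langle S(z,y_i),x\rangle}\mu(dz),\qquad A:=\frac1n\sum_iA_i .
$$
By H1, each $A_i$ is finite and smooth on $\mathbb R^q$. Its gradient and Hessian are the mean and covariance of a random vector with values in $\mathsf S$. Hence
$$
F_i(s)=\nabla A_i(\eta(s))\in\mathsf S,\qquad F(s)\in\mathsf S,\qquad 0\preceq\nabla^2A_i\preceq C^2I.\tag{4}
$$

Let $g(s):=\max_\theta\{\langle s,\phi(\theta)\rangle-\psi(\theta)-R(\theta)\}$, so that $V(s)=\langle s,\eta(s)\rangle-g(s)-A(\eta(s))$. Comparing the maximizers at $s$ and $s'$ gives
$$
\langle\eta(s),s'-s\rangle\le g(s')-g(s)\le\langle\eta(s'),s'-s\rangle .
$$
Since $\eta$ is continuous, it is the derivative of $g$ along segments of $\mathsf S$. Integrating and using H2,
$$
g(s')-g(s)-\langle\eta(s),s'-s\rangle\ge\tfrac{\upsilon_{\min}}2\|s'-s\|^2 .
$$
By convexity, $A(\eta(s'))-A(\eta(s))\ge\langle F(s),\eta(s')-\eta(s)\rangle$. These two inequalities yield
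$$
V(s')-V(s)\le\langle s'-F(s),\eta(s')-\eta(s)\rangle-\tfrac{\upsilon_{\min}}2\|s'-s\|^2.\tag{5}
$$
In particular, $V(s')-V(s)\le\upsilon_{\max}C^2$ for all $s,s'\in\mathsf S$.

Put $d_k:=\|\hat s^{(k+1)}-\hat s^{(k)}\|$. By (5) and Young's inequality,
$$
V(\hat s^{(k+1)})-V(\hat s^{(k)})\le\upsilon_{\max}\|e_k\|d_k-\frac{\upsilon_{\min}}2d_k^2\le\frac{\upsilon_{\max}^2}{\upsilon_{\min}}\|e_k\|^2-\frac{\upsilon_{\min}}4d_k^2 .
$$
Summing over $k$ gives $\sum_kd_k^2\le4\chi C^2+4\chi^2C^2\mathcal E\le4\chi^2C^2(1+\mathcal E)$. The first claim follows from $\|F(\hat s^{(k)})-\hat s^{(k)}\|^2\le2d_k^2+2\|e_k\|^2$. The second follows from the Cauchy–Schwarz inequality and $r=C/(8\kappa)$. ∎

## B Proof of Lemma 2

We use two standard facts (Boucheron et al., 2013, Section 4.9 and Theorem 13.4). Let $\xi$ be a standard Gaussian vector in $\mathbb R^q$.

- *Entropy inequality.* For probability measures $P,P'$ and bounded measurable $\varphi$, we have $\int\varphi\,dP'\le\mathrm{KL}(P'\|P)+\log\int e^\varphi dP$.
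- *Sudakov's inequality.* If $x_1,\dots,x_m\in\mathbb R^q$ are pairwise at distance at least $\delta$, then $\mathbb E\max_j\langle\xi,x_j\rangle\ge a\delta\sqrt{\log m}$, where $a>0$ is an absolute constant.

**Step 1: the image of one set.** Let $U\subset\mathsf S$ have diameter at most $\rho>0$, and fix $u\in U$. Let $P_{i,s}$ be the conditional law of $z$ given $y_i$ at the parameter $\bar\theta(s)$. For $s\in U$, (4) and H2 give
$$
\mathrm{KL}(P_{i,s}\|P_{i,u})=A_i(\eta(u))-A_i(\eta(s))-\langle\nabla A_i(\eta(s)),\eta(u)-\eta(s)\rangle\le\tfrac12C^2\beta^2,
$$
where $\beta:=\upsilon_{\max}\rho$. The entropy inequality then gives
$$
\beta\sup_{s\in U}\langle\xi,F_i(s)-F_i(u)\rangle\le\tfrac12C^2\beta^2+\log\int e^{\beta\langle\xi,S(z,y_i)-F_i(u)\rangle}P_{i,u}(dz).
$$
Since $\|S(z,y_i)-F_i(u)\|\le C$, Jensen's inequality bounds the expectation of the last term by $\frac12C^2\beta^2$. Averaging over $i$,
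$$
\mathbb E\sup_{s\in U}\langle\xi,F(s)-F(u)\rangle\le C^2\beta\le\kappa\rho .
$$
By Sudakov's inequality, a $\rho/8$-separated subset of $F(U)$ has at most $\exp(64\kappa^2/a^2)$ points. Let $\nu\ge2$ be the least integer for which $2^\nu$ is at least this number. The balls of radius $\rho/8$ around a maximal separated subset cover $F(U)$. Thus $F(U)$ is covered by at most $2^\nu$ sets of diameter at most $\rho/4$.

**Step 2: iteration.** Let $\mathcal U_0:=\{\mathsf S\}$. Given $\mathcal U_j$, apply Step 1 with $\rho=2^{-j}C$ to each of its members. Replace each resulting set by the points of $\mathsf S$ within distance $2^{-j-3}C$ of it, and call the new family $\mathcal U_{j+1}$. It has at most $2^{\nu(j+1)}$ members, each of diameter at most $2^{-j-2}C+2\cdot2^{-j-3}C=2^{-j-1}C$.

By construction, if $\hat s^{(k)}\in\bigcup\mathcal U_i$ and $\|e_k\|\le2^{-i-3}C$, then $\hat s^{(k+1)}\in\bigcup\mathcal U_{i+1}$. Hence $\hat s^{(k)}\in\bigcup\mathcal U_j$ whenever $k\ge j$ and
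$$
\|e_{k-j+i}\|\le2^{-i-3}C\qquad\text{for }i=0,\dots,j-1 .
$$
The $i$th condition fails for at most $4^{i+3}\mathcal E$ values of $k$. Finally, $\sum_{i<j}4^{i+3}\le22\cdot4^j$. ∎

## C Proof of Lemma 3

For $s$ in the cell, put $x=x(s):=4C(\eta(s)-\eta(c))$. Then $\|x\|\le4C\upsilon_{\max}r\le\frac12$. Define
$$
\mathbb H:=\bigoplus_{p\ge0}(\mathbb R^q)^{\otimes p},\qquad\Phi_c(s):=(x^{\otimes p})_{p\ge0}.
$$
With $x'=x(s')$, we have $\langle\Phi_c(s),\Phi_c(s')\rangle=\sum_p\langle x,x'\rangle^p=\mathsf k_c(s,s')$, and so $\|\Phi_c(s)\|^2\le\frac43$. Moreover, $\|x^{\otimes p}-x'^{\otimes p}\|\le p\,2^{1-p}\|x-x'\|$ and $\sum_pp^24^{1-p}=80/27<4$. Therefore
$$
\|\Phi_c(s)-\Phi_c(s')\|\le2\|x-x'\|\le8C\upsilon_{\max}\|s-s'\|\le\|s-s'\|/r .
$$

Let $X:=(S(z,y_i)-c)/(4C)$, where $z$ has law $P_{i,c}$. Then $\|X\|\le\frac14$. The density of $P_{i,s}$ with respect to $P_{i,c}$ is proportional to $e^{\langle X,x\rangle}$, so
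$$
F_i(s)-c=4C\,\frac{u(x)}{1+v(x)},\qquad u(x):=\mathbb E[Xe^{\langle X,x\rangle}],\quad v(x):=\mathbb E[e^{\langle X,x\rangle}]-1.
$$

Consider series $\sum_pU_px^{\otimes p}$, where the $U_p$ are linear maps into $\mathbb R$ or $\mathbb R^q$, and call $\sum_p\|U_p\|_{\rm HS}$ the *weight* of the series. The weight is a complete norm on coefficient sequences. Since $\|U\otimes U'\|_{\rm HS}=\|U\|_{\rm HS}\|U'\|_{\rm HS}$, multiplying by a scalar series multiplies the weight by at most the weight of that series.

The coefficients of $u$ are $\mathbb E[X^{\otimes(p+1)}]/p!$, so $u$ has weight at most $e^{1/4}/4$. Likewise, $v$ has weight at most $e^{1/4}-1<1$. Hence $F_i(s)-c=4C\,u(x)\sum_{m\ge0}(-v(x))^m$ is a series $\sum_pU_px^{\otimes p}$ of weight at most
$$
\frac{Ce^{1/4}}{2-e^{1/4}}<2C .
$$
Let $W_{c,i}$ act as $U_p$ on the $p$th summand of $\mathbb H$. Then $\|W_{c,i}\|_{\rm HS}=(\sum_p\|U_p\|_{\rm HS}^2)^{1/2}\le2C$. ∎

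## D Proof of Lemma 4

**Step 1: the size of each level.** By Lemma 3, on the cell with centre $c$,
$$
D_{c,\ell}=X_{c,\ell}\Phi_c,\qquad F_{c,L}-F=Y_c\Phi_c,
$$
where $X_{c,\ell}$ and $Y_c$ are the corresponding linear combinations of the $W_{c,i}$. We bound their expected squared Hilbert–Schmidt norms, conditionally on the history just before the indices of the cell are drawn.

- For $X_{c,0}$ the bound is $4C^2$.
- For $\ell\ge1$, apart from the exceptional top level, $X_{c,\ell}$ is $2^{-\ell}$ times the difference of two independent sums of $2^{\ell-1}$ independent copies of $W_{c,I_1}$. The bound is $4C^22^{-\ell}$.
- If $n\le bT$ and $L\ge1$, then $-X_{c,L}$ is the deviation from its expectation of a mean of $2^{L-1}$ copies. The bound is $8C^22^{-L}$.
- If $n\le bT$, then $Y_c=0$. Otherwise, the bound for $Y_c$ is $4C^22^{-L}\le4C^2/(bT)$.

The decision to open a cell is made before its indices are drawn. Summing over the iterations at which a cell is opened therefore gives
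$$
\mathbb E\sum_c\|X_{c,\ell}\|_{\rm HS}^2\le8C^22^{-\ell}\,\mathbb E[J],\qquad
\mathbb E\sum_c\|Y_c\|_{\rm HS}^2\le\frac{4C^2}{bT}\,\mathbb E[J].\tag{6}
$$

**Step 2: the error at one level.** Let $\Pi_{c,\ell}$ be the orthogonal projection onto the span of the vectors $\Phi_c(u)$, where $u$ runs over the current nodes of $(c,\ell)$. Then (2) reads
$$
\widehat D_{c,\ell}(s)=X_{c,\ell}\Pi_{c,\ell}\Phi_c(s),\qquad\pi_{c,\ell}(s)=\|(I-\Pi_{c,\ell})\Phi_c(s)\|.\tag{7}
$$
Call $\|X_{c,\ell}(I-\Pi_{c,\ell})\|_{\rm HS}^2$ the *potential* of $(c,\ell)$.

Let $\mathcal F_k$ be the history up to the end of step 2 of iteration $k$, including the indices of all cells opened so far. Let $c$ be the active centre; its cell contains $\hat s^{(k)}$. At that moment, set
$$
v:=(I-\Pi_{c,\ell})\Phi_c(\hat s^{(k)}),\qquad p:=\min\{1,\lambda_\ell\|v\|^2\}.
$$
Let $\rho_{k,\ell}:=(D_{c,\ell}-\widehat D_{c,\ell})(\hat s^{(k)})$, computed after step 3, and let $\Delta_{k,\ell}\ge0$ be the decrease of the potential during step 3. There are two outcomes.

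- With probability $p$, a node is added. Then $\rho_{k,\ell}=0$ and $\Delta_{k,\ell}=\|X_{c,\ell}v\|^2/\|v\|^2$.
- Otherwise, $\rho_{k,\ell}=X_{c,\ell}v$ and $\Delta_{k,\ell}=0$.

If $v=0$ or $p=1$, then $\rho_{k,\ell}=0$. In the remaining case, $\mathbb E[\Delta_{k,\ell}|\mathcal F_k]=\lambda_\ell\|X_{c,\ell}v\|^2$. So in all cases
$$
\lambda_\ell\,\mathbb E[\|\rho_{k,\ell}\|^2\,|\,\mathcal F_k]\le\mathbb E[\Delta_{k,\ell}\,|\,\mathcal F_k].
$$
This does not require the iterates to be independent of the sampled indices.

Each potential starts at $\|X_{c,\ell}\|_{\rm HS}^2$ and stays non-negative. With $w_\ell:=(L-\ell+2)^{-2}$, (6) therefore gives
$$
\mathbb E\sum_{k<T}\|\rho_{k,\ell}\|^2\le\frac{8C^22^{-\ell}}{\lambda_\ell}\,\mathbb E[J]=\frac{8C^2w_\ell^2}{b}\,\mathbb E[J].\tag{8}
$$

**Step 3: summing the levels.** The point projected in step 4 of the algorithm is
$$
F(\hat s^{(k)})+Y_c\Phi_c(\hat s^{(k)})-\sum_\ell\rho_{k,\ell}.
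$$
The projection does not increase its distance to $F(\hat s^{(k)})\in\mathsf S$. Since $\sum_\ell w_\ell\le1$, the Cauchy–Schwarz inequality gives
$$
\|e_k\|^2\le\tfrac83\|Y_c\|_{\rm HS}^2+2\sum_\ell\|\rho_{k,\ell}\|^2/w_\ell .
$$
A cell is active for at most $T$ iterations. Summing over $k$ and using (6) and (8), we obtain $\mathbb E[\mathcal E]\le(\frac{32}3+16)\,\mathbb E[J]/b\le27\,\mathbb E[J]/b$. ∎

## E Proof of Lemma 5

**Proof of (3).** The centres are iterates, and they are pairwise more than $r/2$ apart. A member of $\mathcal U_{j_0}$ has diameter at most $2^{-j_0}C\le r/2$, so it contains at most one centre. Lemma 2 gives the first bound.

Call a maximal run of iterations with the same active cell a *visit*. A visit starts within $r/2$ of its centre, and the next visit starts more than $r$ away from that centre. The path between the two starts thus has length more than $r/2$. There are therefore at most $1+2\Lambda$ visits, which gives the second bound.

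**Proof of (a) and (b).** Fix $\ell$ and $t$, and call the nodes counted by $Q_\ell(t)$ *large*. Let $s$ be a large node and $u$ an earlier node of the same list. By (7) and Lemma 3,
$$
2^{-t}<\|\Phi_c(s)-\Phi_c(u)\|\le\|s-u\|/r.\tag{9}
$$
A member of $\mathcal U_{j_0+t}$ thus contains at most one large node of each cell. Each iteration adds at most one node at level $\ell$, so Lemma 2 gives (a).

By (9), the path between two consecutive large nodes of one visit has length more than $2^{-t}r$. These stretches of path do not overlap. Counting the first large node of each visit separately, we get $Q_\ell(t)\le1+2\Lambda+2^t\Lambda$, which gives (b).

**Proof of (c).** Let $p:=2t+2$ and $m:=p^q$. Suppose that one cell has $2m$ large nodes, and let $\mathbf G$ be the Gram matrix of their feature vectors. Each of these vectors is at distance more than $2^{-t}$ from the span of the earlier ones. Hence $\det\mathbf G>2^{-4tm}$.

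Write $\mathbf G=\mathbf G_1+\mathbf G_2$, where $\mathbf G_1$ comes from the tensor degrees below $p$ and $\mathbf G_2$ from the others. There are at most $p^q$ monomials of degree below $p$ in $q$ variables, so $\operatorname{rank}\mathbf G_1\le m$. Since $\|x(s)\|\le\frac12$ on the cell,
$$
\operatorname{tr}\mathbf G\le\tfrac83m,\qquad\operatorname{tr}\mathbf G_2\le\tfrac83m\,4^{-p}.
$$
The sum of the $m$ smallest eigenvalues of $\mathbf G$ is at most the trace of its compression to any $m$-dimensional subspace. Choosing that subspace inside $\ker\mathbf G_1$ bounds the sum by $\operatorname{tr}\mathbf G_2$. Now apply the arithmetic–geometric mean inequality separately to the $m$ largest and the $m$ smallest eigenvalues:
$$
\det\mathbf G\le\big(\tfrac83\big)^m\big(\tfrac83\,4^{-p}\big)^m=\big(\tfrac49\big)^m2^{-4tm}.
$$
This is a contradiction. Each cell therefore has fewer than $2m$ large nodes. ∎

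## F Proof of Theorem 1

Since $J\le T$ and $\mathcal E\le T$, all expectations below are finite. Lemma 1 and Jensen's inequality give
$$
\mathbb E\|F(\hat s^{(K)})-\hat s^{(K)}\|^2\le\frac{10\chi^2C^2(1+\mathbb E[\mathcal E])}{T},\qquad
\mathbb E[\Lambda]\le16\kappa\chi\sqrt{T(1+\mathbb E[\mathcal E])}.\tag{10}
$$
When the power function is at most $2^{-t}$, level $\ell$ is evaluated with probability at most $\lambda_\ell4^{-t}$. An evaluation costs at most $2^{\ell+1}$. Hence, for any integers $t_0,\dots,t_L\ge0$,
$$
\mathbb E[N]\le2\sum_{\ell=0}^L\Big(2^\ell\,\mathbb E[Q_\ell(t_\ell)]+bT(L-\ell+2)^44^{-t_\ell}\Big).\tag{11}
$$
We also use that $2^L\le2\min\{n,bT\}$.

**Proof of (i).** We have $2^{j_0}\le32\kappa$ and $22\cdot1024\cdot27<2^{20}$. With $b=2^{21}\kappa^2$, Lemma 4 and the first bound in (3) give
$$
\mathbb E[J]\le2^{\nu j_0}+j_0+\tfrac12\mathbb E[J],\qquad\text{so}\qquad\mathbb E[J]\le4(32\kappa)^\nu .
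$$
Write $\lesssim$ for an inequality up to a factor $(2\kappa)^{O(\kappa^2)}$, where the constant in the exponent is absolute. Then $\mathbb E[J]\lesssim1$, and $\mathbb E[\mathcal E]\lesssim1$ by Lemma 4. Now (10) gives the stationarity bound, as well as $\mathbb E[\Lambda]\lesssim\chi\sqrt T$. The three bounds on $\mathbb E[N]$ come from three choices of $t_\ell$ in (11).

*First bound.* Lemma 5(a) and $\nu\ge2$ give $\mathbb E[Q_\ell(t)]\lesssim2^{\nu t}$. Take $t_\ell=\lfloor(L-\ell)/(2\nu)\rfloor$. Substituting $j=L-\ell$,
$$
\mathbb E[N]\lesssim2^L\sum_{j\ge0}2^{-j/2}+T\sum_{j\ge0}(j+2)^42^{-j/\nu}\lesssim T,
$$
because $2^L\le2bT$ and the last series is $O(\nu^5)$.

*Second bound.* If $n\ge\sqrt T$, then $(nT)^{2/3}\ge T$ and the first bound suffices. Otherwise, take $t_\ell=\lceil\frac13\log_2(2\sqrt T/2^\ell)\rceil$, which is non-negative. Lemma 5(b) gives $\mathbb E[Q_\ell(t)]\lesssim\chi2^t\sqrt T$, and so
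$$
\mathbb E[N]\lesssim\chi T^{2/3}\sum_{\ell=0}^L(L-\ell+2)^42^{2\ell/3}\lesssim\chi(nT)^{2/3}.
$$

*Third bound.* Take $t_\ell=\lceil\frac12\log_2T\rceil$. Then $T4^{-t_\ell}\le1$ and $2t_\ell+2\le4+\log_2T$. Lemma 5(c) gives
$$
\mathbb E[N]\lesssim2^L(4+\log_2T)^q+(L+2)^5\lesssim n(4+\log_2T)^q .
$$

**Proof of (ii).** The second bound in (3), together with (10), gives $\mathbb E[J]\le33\kappa\chi\sqrt T(1+\mathbb E[\mathcal E])$. Since $27\cdot33<2^{10}$, Lemma 4 yields $\mathbb E[\mathcal E]\le\frac12(1+\mathbb E[\mathcal E])$, that is, $\mathbb E[\mathcal E]\le1$. The stationarity bound follows from (10).

By Lemma 5(b) and (10), $\mathbb E[Q_\ell(t)]=O(\kappa\chi2^t\sqrt T)$ with an absolute constant. Take $t_\ell=\lceil\frac13\log_2(2T/2^\ell)\rceil$, which is non-negative because $n\le T$. Then (11) gives
$$
\mathbb E[N]=O\Big(\kappa\chi T^{5/6}\sum_{\ell=0}^L(L-\ell+2)^42^{2\ell/3}\Big)=O(\kappa\chi\,n^{2/3}T^{5/6}).\qquad∎
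$$

## G Proof of Theorem 2

Let $\mathsf Z$ be a single point, $\Theta=\mathbb R$, $R=0$, and $f(z,y;\theta)=(2\pi)^{-1/2}e^{-(y-\theta)^2/2}$. The family consists of all data sets in $\{0,1\}^n$. Take $S(z,y)=y$ and $\mathsf S=[0,1]$. Then $\eta(s)=s$, so H1 and H2 hold with the stated constants. A conditional expectation returns one $y_i$, and $F(s)-s=\bar y-s$, where $\bar y$ is the sample mean.

Let $\bar m$ be the largest expected number of queries over the family, which we may assume finite, and put $m:=\lfloor4\bar m\rfloor$. If $m>n/2$, then $\bar m>n/8$ and we are done. So assume $m\le n/2$.

Draw $p$ uniformly from $[0,1]$, and then draw the $y_i$ independently from the Bernoulli law with mean $p$. Interrupt the method before its $(m+1)$th query. If it has read fewer than $m$ distinct observations, read further ones until there are $m$. Let $\mathcal G$ be generated by these values and the internal randomness of the method. The event that the method stopped without interruption belongs to $\mathcal G$, and it has probability at least $3/4$ by Markov's inequality.

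Given $p$, the values read are independent Bernoulli variables. The number $a$ of ones among them is therefore uniform on $\{0,\dots,m\}$, and $\hat p:=(a+1)/(m+2)$ lies in $[1/8,7/8]$ with probability at least $3/4$. Given $\mathcal G$, the sum of the unread values is beta-binomial with parameters $(n-m,\,a+1,\,m-a+1)$. Hence
$$
\operatorname{Var}(\bar y\,|\,\mathcal G)=\frac{(n-m)(n+2)}{n^2}\cdot\frac{\hat p(1-\hat p)}{m+3}\ge\frac{\hat p(1-\hat p)}{2(m+3)} .
$$
With probability at least $1/2$, both events occur. The output $\hat s$ is then determined by $\mathcal G$, and $\hat p(1-\hat p)\ge7/64$. Consequently,
$$
\epsilon\ge\mathbb E(\hat s-\bar y)^2\ge\frac{7}{256(m+3)} .
$$
Since $\epsilon\le1/256$, this gives $m\ge4/(256\epsilon)$, and so $\bar m\ge m/4\ge1/(256\epsilon)$. ∎
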